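# ON THE COST OF AN UNKNOWN JACOBIAN IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** A zero of a function $h:R^k\to R^k$ is sought from observations $Y_i=h(X_i)+\varepsilon_i$, where the errors are independent standard normal vectors. A *procedure* is any rule which chooses $X_i$ from the earlier observations and an independent randomization. Its *cost* is
$$C_n=\sum_{i=1}^n\|h(X_i)\|^2 .$$
If $h(x)=Ax+b$ with $A$ known and invertible, the least expected cost is asymptotically $k\log n$. We determine how much more has to be paid when $A$ is an unknown normal matrix with spectrum in a given compact set $S$ not containing $0$, and $\|b\|^2\le2k$.

Theorem 2.8 states that, as $n\to\infty$, the minimax expected cost divided by $k\log n$ tends to
$$p(S)\quad\text{if }(\log n)/k\to0,\qquad\qquad 1\quad\text{if }(\log n)/k\to\infty .$$
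Here $p(S)$ is the value of an extremal problem for triangular matrices. When finite, it is approached by linear procedures whose scalar coefficients are chosen before any observation is taken. Thus, to first order and in the minimax sense, adaptation gains nothing until the number of observations is exponential in the dimension.

Section 3 evaluates or bounds the constant. Let $0<\mu\le L$ and $\kappa=L/\mu$.

- $p(S)>1$ unless $S$ is a single point, and $p(S)=\infty$ exactly when $S$ separates $0$ from $\infty$.
- For the disc with diameter $[\mu,L]$, $p(S)=(\kappa+1)^2/(4\kappa)$. When $\log n=o(k)$, the ordinary Robbins–Monro (RM) procedure is asymptotically minimax, even over all nonlinear $h$ obeying the corresponding sector condition.
- For the interval $[\mu,L]$, $p(S)$ lies between $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ and $\sqrt\kappa$.

The question arises on comparing two theorems of Fabian (1968). Take a symmetric $A$ and gains $a/n$ with $2a\lambda>1$ for all eigenvalues $\lambda$. By his Theorem 2.2, the component of $n^{1/2}h(X_n)$ belonging to $\lambda$ has asymptotic variance $(a\lambda)^2/(2a\lambda-1)$, which exceeds $1$ unless $a\lambda=1$. By his Theorem 3.2, Venter's (1967) estimation of the slope removes this loss when $k=1$.

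Lai and Robbins (1979), for $k=1$, and Wei (1987), for fixed $k$, showed that adaptive procedures also attain the least cost. Jia, Tong and Zhao (2014) established the minimax order $\log n$ for an affine vector problem, without a sharp constant. Averaging (Polyak and Juditsky (1992)) gives an efficient final estimate without estimating $A$, but it does not make the design points efficient.

With exact matrix–vector products, lower bounds matching Krylov methods are known; see Nemirovsky and Yudin (1983), Braverman et al. (2020), Chewi et al. (2024) and Dereziński, Epperly and Meyer (2026). Celentano, Montanari and Wu (2020) give a related reduction for first order methods. In these results there are fewer queries than dimensions, so part of the matrix is never examined. Here $n$ may exceed every power of $k$.

Our proof integrates by parts on the orthogonal group, under the posterior distribution. This shows that the empirical response of an arbitrary procedure to its errors obeys the same quadratic equation, (2.5.7), as the response of a scalar linear procedure. Pastur and Vasilchuk (2000) derived equations of this type for resolvents of sums of random matrices, and the use of invariance is modelled on theirs.

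The Euclidean and operator norms are written $\|\ \|$, the Frobenius norm $\|\ \|_F$. A prime denotes transposition and an asterisk the adjoint. For a $k\times k$ matrix, $\tau(Q)=k^{-1}\operatorname{tr}Q$. The symbols $o_P$ and $O_P$ refer to $k\to\infty$ and, for matrices, to the Frobenius norm. The letter $C$ stands for constants independent of $n$ and $k$.

**2. The result.**

2.1. DEFINITION. Let $S$ be a non-empty compact set of non-zero complex numbers, symmetric about the real axis. If $S$ has no real point, $k$ is taken to be even. Put
$$R_{n,k}(S)=\inf\ \sup\ EC_n .$$
The infimum is over all procedures. The supremum is over $h(x)=Ax+b$ with $\|b\|^2\le2k$ and $A$ a real normal $k\times k$ matrix with spectrum in $S$. A procedure is *linear* if $X_i=\sum_{l<i}c_{il}Y_l$, with real numbers $c_{il}$ that depend only on the randomization.

A *scheme* of order $m$ consists of a real, strictly lower triangular $m\times m$ matrix $K$ and a unit vector $a\in R^m$. For complex $\lambda$ put
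$$T(\lambda)=(I-\lambda K)^{-1},\qquad g(\lambda)=\|T(\lambda)-I\|_F^2,\qquad t(\lambda)=\|a'T(\lambda)\|^2 .$$
For $\Lambda\ge1$ and a probability measure $\nu$ on $S$, put
$$V(\Lambda,\nu)=\inf\int(g+\Lambda t)\,d\nu,\qquad V(\Lambda,S)=\sup_\nu V(\Lambda,\nu),\tag{2.1.1}$$
where the infimum is over schemes of all orders.

For a real $k\times k$ matrix $B$ put $T(B)=(I-K\otimes B)^{-1}$ and
$$g(B)=k^{-1}\|T(B)-I\|_F^2,\qquad t(B)=k^{-1}\|(a'\otimes I)T(B)\|_F^2,$$
and let $V(\Lambda,B)=\inf\,[g(B)+\Lambda t(B)]$. If $B$ is normal and $\nu$ is the empirical distribution of its eigenvalues, then $V(\Lambda,B)=V(\Lambda,\nu)$. The choice $K=0$ shows that all these values are at most $\Lambda$.

The following lemma is a form of an inequality of Carleman (1921).

2.2. LEMMA. *If $X$ is positive definite of order $m$, with least eigenvalue $s$, then*
$$\operatorname{tr}X-m\ge\log\det X-\log s-1.\tag{2.2.1}$$
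*If $M$ is a complex, strictly lower triangular matrix, then for all $r>0$ and $j\ge0$*
$$\|(I-M)^{-1}\|^2\le e^{1+\|M\|_F^2},\qquad \|M^j\|^2\le r^{-2j}e^{1+r^2\|M\|_F^2}.\tag{2.2.2}$$

PROOF. Sum the non-negative function $x-1-\log x$ over the eigenvalues of $X$ and keep only the term with $x=s$. This gives (2.2.1). The matrix $(I-M)(I-M)^*$ has determinant $1$ and trace $m+\|M\|_F^2$, which gives the first part of (2.2.2). The second is Cauchy's estimate for $(I-zM)^{-1}$ on $|z|=r$. ∎

The next two lemmas concern a regression without intercept. The matrix in them need not be normal.

2.3. ASSUMPTION. For each $k$, $B$ is a real $k\times k$ matrix with $\|B\|\le c_0$ and $\|B^{-1}\|\le c_0$, where $c_0$ is fixed. The matrix $O$ is uniformly distributed on the orthogonal group, $A=OBO'$, and
$$Z_i=Au_i+w_i,\qquad 1\le i\le n_1 .$$
The $w_i$ are independent standard normal vectors, independent of $O$. Each $u_i$ is a function of $Z_1,\dots,Z_{i-1}$ and of an independent randomization. The number $n_1$ and these functions may depend on $k$ in any way.

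By the *data* we mean the $Z_i$ together with the randomization. A *word* is a fixed finite product of factors $A$ and $A'$; the empty word is $I$.

2.4. LEMMA. *Let Assumption 2.3 hold, and let $\sum_i\|u_i\|^2\le\gamma_k$ for numbers $\gamma_k=o(k^2)$. Put*
$$N=\sum_iw_iu_i',\qquad\Gamma=NA'-AN'-A'N+N'A .$$
*If $Q$ is a word and the vectors $\xi,\zeta$ are functions of the data, then*
$$\xi'Q\zeta=\tau(Q)\xi'\zeta+k^{-1}\xi'\Gamma Q\zeta+o_P(1)\|\xi\|\|\zeta\| .\tag{2.4.1}$$

PROOF. We may take $\xi,\zeta$ to be unit vectors. Given the data, $O$ has a density proportional to $e^\ell$, where $\ell=-\frac12\sum\|Z_i-Au_i\|^2$. As a function of $O$,
$$N=\sum Z_iu_i'-AJ,\qquad J=\sum u_iu_i' .$$

Let $e_j$ be the coordinate vectors and $\Omega_j=\xi e_j'-e_j\xi'$. Let $D_j$ denote differentiation at $s=0$ along $O\mapsto e^{s\Omega_j}O$. Then $D_jQ=\Omega_jQ-Q\Omega_j$ and
$$D_j\ell=\operatorname{tr}(N'D_jA)=\xi'\Gamma e_j .$$
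With $\eta_j=e_j'Q\zeta$ we obtain
$$\varphi:=\sum_j(\eta_jD_j\ell+D_j\eta_j)=\xi'\Gamma Q\zeta-k\xi'Q\zeta+k\tau(Q)\xi'\zeta+\xi'(Q-Q')\zeta .$$

Each function $D_j(\eta_j\varphi e^\ell)$ has integral zero over the group. Hence
$$E\varphi^2=-E\sum_j\eta_jD_j\varphi .$$
The last sum is the derivative of $\varphi$ along the generator $\xi(Q\zeta)'-(Q\zeta)\xi'$, whose norm is at most $2\|Q\|$. Along this generator the derivatives of $A$ and $Q$ have norm at most $C$, and that of $N$ has norm at most $C\|J\|$. Since $\|J\|\le\gamma_k$ and $E\|N\|_F^2\le k\gamma_k$,
$$E\varphi^2\le C\,E(k+\|N\|+\|J\|)=o(k^2).$$
Thus $\varphi/k=o_P(1)$, which gives (2.4.1). ∎

2.5. LEMMA. *Let Assumption 2.3 hold. Fix $\Lambda\ge1$ and $\eta>0$, and let $\gamma_k=o(k^2)$. For each $k$, let $0\le n_0<n_1$, let $a=(a_i)_{n_0<i\le n_1}$ be a non-random unit vector, and let $y\in R^k$ be a function of the data up to time $n_0$. Put*
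$$F=\sum_{i>n_0}\|Au_i\|^2+\Lambda\Big\|y+\sum_{i>n_0}a_iZ_i\Big\|^2 .$$
*Then*
$$P\Big\{F<k\,(V(\Lambda,B)-\eta),\ \ \|y\|^2+\sum_{i\le n_0}\|u_i\|^2\le\gamma_k\Big\}\to0 .\tag{2.5.1}$$

PROOF. On the event in (2.5.1) we have $F\le\Lambda k$, and so
$$\|y\|^2\le\gamma_k,\qquad\sum_{i\le n_0}\|u_i\|^2\le\gamma_k,\qquad\sum_{i>n_0}\|u_i\|^2\le c_0^2\Lambda k .$$
Replace $y$ or $u_i$ by $0$ whenever it would violate one of these bounds. This changes nothing on that event, so we may assume that the bounds always hold.

Fix a small $\delta>0$. Below, $C$ may depend on $c_0$, $\Lambda$ and the word considered, but not on $\delta$. The terms $o_P$ and $O_P$ are taken with $\delta$ fixed. Inequalities between random quantities are asserted with probability tending to one.

*Step 1. Compression to a bounded number of vectors.* For $i>n_0$ let $\bar u_i\in R^{k+1}$ be $u_i$ with the coordinate $k^{1/2}a_i$ appended. Call $\|\bar u_i\|^2$ the mass of $i$. The total mass is at most $Ck$.

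Divide $(n_0,n_1]$ into consecutive cells. An index joins the current cell if the mass of that cell then remains at most $\delta k$; otherwise it starts a new cell. There are at most $C/\delta$ cells. A cell of mass greater than $\delta k$ has only one index. The cell containing $i$ is known before $w_i$ is drawn.

Let $U,\bar U,W,Z$ be the matrices with columns $u_i,\bar u_i,w_i,Z_i$ for $n_0<i\le n_1$. Obtain $U_c,\bar U_c$ by setting to zero the columns outside the $c$th cell. Put
$$N_c=W\bar U_c',\qquad N_0=\sum_{i\le n_0}w_iu_i' .$$
For every word $Q$ and all cells $c,d\ge1$,
$$\begin{gathered}N_c'QN_d=1_{\{c=d\}}\,k\tau(Q)\bar U_c\bar U_c'+O_P(k^{3/2}),\\ U_c'QN_d=O_P(k)\ \ \text{if }c<d,\qquad\sum_{i>n_0}(u_i'Qw_i)^2=O_P(k),\\ N_0QN_c=o_P(k^2),\qquad N_0'QN_c=o_P(k^2),\qquad y'QN_c=o_P(k^{3/2}).\end{gathered}\tag{2.5.2}$$

These are second moment estimates, with $O$ included in the initial $\sigma$-field. In the first line the remainder is a martingale. Its $i$th increment has conditional second moment at most
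$$C(\|N_c\|_F^2+\|N_d\|_F^2)\|\bar u_i\|^2+Ck\|\bar u_i\|^4,$$
where $N_c,N_d$ are summed only up to $i-1$. By Doob's inequality, the maximal squared norm of these partial sums has expectation at most $Ck^2$. The second moment of the remainder is therefore at most $Ck^3$.

The sum $\sum(u_i'Qw_i)^2$ has expectation at most $Ck$. Each of the other expressions has the form $\sum_iMQw_i\bar u_i'$, summed over one cell, with $M$ known at the start of that cell. Its second moment is at most $Ck\,E\|M\|_F^2$. For $M=U_c'$, for $M=N_0$ or $N_0'$, and for $M=y'$, the last expectation is at most $Ck$, $k\gamma_k$ and $\gamma_k$ respectively. This proves (2.5.2).

Let the columns of $\Psi_c$ be those right singular vectors of $\bar U_c$ whose singular values are at least $\delta k^{1/2}$. Then $\Psi_c=\bar U_c'L_c$ with $\|L_c\|\le\delta^{-1}k^{-1/2}$. The matrix $\Psi=(\Psi_1,\Psi_2,\dots)$ has at most $C/\delta^2$ columns, they are orthonormal, and $\Psi$ is a function of the data. Put
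$$\hat U=U\Psi,\quad\hat W=W\Psi,\quad\hat Z=Z\Psi=A\hat U+\hat W,\quad\hat a=\Psi'a,\quad\Pi=I-\Psi\Psi' .$$
Since $W\Psi_c=N_cL_c$, (2.5.2) gives
$$\begin{gathered}\hat W'Q\hat W=k\tau(Q)I+o_P(k),\qquad UW'Q\hat W=k\tau(Q)\hat U+o_P(k^{3/2}),\\ N_0Q\hat W=o_P(k^{3/2}),\qquad N_0'Q\hat W=o_P(k^{3/2}),\qquad y'Q\hat W=o_P(k).\end{gathered}\tag{2.5.3}$$
In particular $\|\hat W\|^2\le2k$. Also $\|\hat U\|_F^2\le Ck$.

Let $P_c$ be the projection orthogonal to the retained left singular vectors of $\bar U_c$. Then $\Pi\bar U'=\sum_c\bar U_c'P_c$. The matrix
$$\bar U\Pi\bar U'=\sum_cP_c\bar U_c\bar U_c'P_c$$
has norm at most $(C/\delta)\delta^2k$. By (2.5.2), the Gram matrix of $W\Pi\bar U'=\sum_cN_cP_c$ equals $k\bar U\Pi\bar U'+o_P(k^2)$. Hence
$$\|\bar U\Pi\|^2\le C\delta k,\qquad\|W\Pi\bar U'\|^2\le C\delta k^2 .\tag{2.5.4}$$
The last row of $\bar U$ is $k^{1/2}a'$. Therefore
$$1-C\delta\le\|\hat a\|^2\le1,\qquad\|Za-\hat Z\hat a\|^2=\|(AU+W)\Pi a\|^2\le C\delta k .\tag{2.5.5}$$

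*Step 2. An equation for the response.* Put
$$\Phi(Q)=k^{-1}\hat U'Q\hat W .$$
Then $\|\Phi(Q)\|_F\le C\|Q\|$, with the same $C$ for all $Q$.

The columns of $\hat U$ and $\hat Z$ are functions of the data. Apply Lemma 2.4 to the entries of $\hat U'Q\hat Z$ and of $\hat U'QA\hat U$, and subtract:
$$\hat U'Q\hat W=\tau(Q)\hat U'\hat Z-\tau(QA)\hat U'\hat U+k^{-1}\hat U'\Gamma Q\hat W+o_P(k).\tag{2.5.6}$$
In $\Gamma$ we have $N=N_0+WU'$. By (2.5.3),
$$\Gamma Q\hat W=WU'A'Q\hat W-A'WU'Q\hat W-k\tau(Q)A\hat U+k\tau(AQ)\hat U+o_P(k^{3/2}).$$
The third and fourth terms combine with the first two terms on the right of (2.5.6) to give $\tau(Q)\hat U'\hat W$.

In the other two terms write $WU'=\hat W\hat U'+W\Pi U'$. After (2.5.6) is divided by $k$, the contribution of $W\Pi U'$ has Frobenius norm at most
$$Ck^{-2}\|\hat U\|_F\,\|W\Pi U'\|\,\|\hat W\|\le C\delta^{1/2}.$$
Up to an error of Frobenius norm at most $C\delta^{1/2}$, we have therefore
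$$\Phi(Q)=\tau(Q)\Phi(I)+\Phi(I)\Phi(A'Q)-\Phi(A')\Phi(Q).\tag{2.5.7}$$

*Step 3. Solution of the equation.* Partition $\Phi(Q)$ into blocks according to the cells. By (2.5.2) the blocks above the diagonal are $o_P(1)$. A diagonal block has operator norm at most $C\delta^{1/2}$ if its cell has mass at most $\delta k$. Otherwise it equals $k^{-1}u_i'Qw_i$, which is $o_P(1)$. Thus the block diagonal part of $\Phi(Q)$ has operator norm at most $C\delta^{1/2}$.

Let $\Phi^\circ(Q)$ be the part strictly below the block diagonal. Take this part of (2.5.7) and use $\|XY\|_F\le\|X\|\|Y\|_F$. It follows that (2.5.7) holds with $\Phi^\circ$ in place of $\Phi$, with an error of the same order. Define
$$K=(I+\Phi^\circ(A'))^{-1}\Phi^\circ(I).$$
This matrix is strictly block lower triangular. By Lemma 2.2 the inverse has norm at most $C$. Hence $\|K\|_F\le C$ and
$$\|\Phi^\circ(Q)-\tau(Q)K-K\Phi^\circ(A'Q)\|_F\le C\delta^{1/2}.$$
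Lemma 2.2 also gives, for all $j$,
$$c_0^j\|K^j\|\le C2^{-j}.\tag{2.5.8}$$
Iterate the preceding relation a large fixed number of times, bound the remainder by (2.5.8), and then take $\delta$ small. This shows that
$$\Big\|\Phi^\circ(Q)-\sum_{j\ge0}\tau(A'^jQ)K^{j+1}\Big\|_F\le\omega_Q(\delta),\tag{2.5.9}$$
where $\omega_Q$ is non-random and tends to $0$ with $\delta$.

*Step 4. Comparison of costs.* Put $\tilde U=\sum_{j\ge0}A^j\hat WK'^{\,j+1}$, and consider the Euclidean vectors
$$x=\big(A\hat U,\ \Lambda^{1/2}(y+\hat Z\hat a)\big),\qquad\tilde x=\big(A\tilde U,\ \Lambda^{1/2}(A\tilde U+\hat W)\hat a\big).$$
By (2.5.5), $F^{1/2}\ge\|x\|-C(\delta k)^{1/2}$.

Let $g,t$ belong to the random scheme $(K,\hat a/\|\hat a\|)$. For fixed $\delta$ only finitely many words occur in $\|\tilde x\|^2$, and their coefficients are bounded. So the first relation in (2.5.3) gives
$$k^{-1}\|\tilde x\|^2=g(B)+\Lambda\|\hat a\|^2t(B)+o_P(1)\ge(1-C\delta)V(\Lambda,B)+o_P(1).$$

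Put $\Delta_j=k^{-1}(\hat U-\tilde U)'A'A^j\hat W$. Then
$$k^{-1}\langle x-\tilde x,\tilde x\rangle=\sum_{j\ge1}\operatorname{tr}(\Delta_jK'^j)+\Lambda\sum_{j\ge0}\hat a'\Delta_jK'^j\hat a+o_P(1),$$
where the terms containing $y$ are $o_P(1)$ by (2.5.3).

By (2.5.3) and (2.5.9), $\Delta_j$ differs from the block diagonal part of $\Phi(A'A^j)$ by a matrix of Frobenius norm at most $\omega_{A'A^j}(\delta)+o_P(1)$. That block diagonal part contributes nothing to the trace, because $K^j$ is strictly block lower triangular. It contributes at most $C\delta^{1/2}$ to the $j$th term of the second sum. So each term of both sums tends to $0$ with $\delta$. By (2.5.8) the $j$th terms are also bounded by $C2^{-j}$, uniformly in $j$ and $\delta$. Hence both sums are as small as we please when $\delta$ is small.

Since $\|x\|^2\ge\|\tilde x\|^2+2\langle x-\tilde x,\tilde x\rangle$, a sufficiently small $\delta$ gives (2.5.1). ∎

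2.6. REMARK. Helmert's transformation reduces the problem $h(x)=Ax+b$ to this regression. Put $X_0=Y_0=0$ and $\varepsilon_0=-b$, so that $Y_0=h(X_0)+\varepsilon_0$. Let a bar with subscript $i$ denote the mean over the indices $0,\dots,i$. With $c_i=(i/(i+1))^{1/2}$ and $d_i=(i(i+1))^{-1/2}$, put
$$u_i=c_i(X_i-\bar X_{i-1}),\qquad Z_i=c_i(Y_i-\bar Y_{i-1}),\qquad w_i=c_i(\varepsilon_i-\bar\varepsilon_{i-1}).$$
Then
$$Z_i=Au_i+w_i,\qquad\bar Y_n=\sum_{i=1}^nd_iZ_i,$$
$$C_n+\|b\|^2=\sum_{i=1}^n\|Au_i\|^2+(n+1)\|\bar Y_n-\bar\varepsilon_n\|^2 .\tag{2.6.1}$$
Choosing $X_i$ from the earlier $Y$'s is equivalent to choosing $u_i$ from the earlier $Z$'s, and linear rules correspond to linear rules. The coefficient of $b$ in $w_i$ is $d_i$. If $b$ is standard normal and independent of the errors, the $w_i$ are independent and standard normal.

2.7. LEMMA. *Let $q\ge2$ be an integer and $0<\vartheta<\frac12$. Suppose that a random scheme, taking finitely many values, satisfies $Eg\le v$ and $Et<\vartheta/q$ on $S$. Then there is a linear procedure, not depending on $k$ or $n$, for which*
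$$EC_n\le\Big(\frac v{(1-2\vartheta)\log q}+o(1)\Big)k\log n\tag{2.7.1}$$
*as $n\to\infty$, uniformly in $k$ and in the functions $h$ of Definition 2.1.*

PROOF. Changing the signs of coordinates, we may suppose that $a$ has non-negative entries. Stage $j$ consists of the indices $q^j\le i<q^{j+1}$. Let $\sigma_j^2=q^{-j}(1-q^{-1})$ be the sum of $d_i^2$ over this stage, and put $y_j=\bar Y_{q^j-1}$.

At each stage draw the scheme $(K,a)$ afresh. Divide the stage into consecutive non-empty blocks $I_l$, one for each coordinate of $a$, and put
$$\hat a_l=\sigma_j^{-1}\Big(\sum_{i\in I_l}d_i^2\Big)^{1/2}.$$
For large $j$ the unit vector $\hat a$ can be made arbitrarily close to $a$. From some stage on, therefore, the hypotheses hold with $\hat a$ in place of $a$. Before that stage take $u_i=0$. From that stage on take
$$u_i=\frac{d_i}{\sigma_j\hat a_l}\sum_{s<l}K_{ls}\tilde Z_s\quad(i\in I_l),\qquad\tilde Z_l=\frac1{\sigma_j\hat a_l}\sum_{i\in I_l}d_iZ_i+\frac{\hat a_l}{\sigma_j}\,y_j .$$

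This procedure is linear. Since $A$ is normal, its expected cost has the form
$$\sum_\lambda\big(f_n(\lambda)+f_n^\dagger(\lambda)|b_\lambda|^2\big),$$
where $\lambda$ runs through the eigenvalues, $b_\lambda$ are the coordinates of $b$ in an orthonormal eigenbasis, and $f_n,f_n^\dagger\ge0$. For $\beta\ge1$, the quantity $f_n+\beta f_n^\dagger$ is the expected cost in the scalar problem with $A=\lambda$ and $b$ normal with mean $0$ and variance $\beta$.

In that problem write $b=b_0+b_1$, with independent normal terms of variances $1$ and $\beta-1$. By Remark 2.6, at stage $j$
$$\tilde Z=T(\lambda)\big[w+\hat a(\sigma_jb_1+y_j/\sigma_j)\big],\qquad y_{j+1}=\sigma_j\hat a'\tilde Z,$$
where $w$ is standard normal and independent of $b_1$ and $y_j$. The sum of $|\lambda u_i|^2$ over the stage is $\|\lambda K\tilde Z\|^2$, and $\lambda KT(\lambda)=T(\lambda)-I$.

The vector in square brackets has second moment matrix at most $s_jI$, where
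$$s_j=1+E|\sigma_jb_1+y_j/\sigma_j|^2 .$$
So the stage contributes at most $vs_j$ to the expected sum in (2.6.1), and $E|y_{j+1}/\sigma_{j+1}|^2\le\vartheta s_j$. Consequently
$$s_{j+1}\le1+2\vartheta s_j+2\beta\sigma_{j+1}^2,$$
and $\limsup s_j\le(1-2\vartheta)^{-1}$, uniformly on $S$. At the ends of the stages the last term of (2.6.1) has bounded expectation, and $C_n$ increases with $n$. Thus, for every $\beta\ge1$,
$$\sup_S(f_n+\beta f_n^\dagger)\le\Big(\frac v{(1-2\vartheta)\log q}+o(1)\Big)\log n .$$
As $\beta$ is arbitrary, $\sup_Sf_n^\dagger=o(\log n)$, and (2.7.1) follows. ∎

2.8. THEOREM. *For $S$ as in Definition 2.1, the limit*
$$p(S)=\lim_{\Lambda\to\infty}\frac{V(\Lambda,S)}{\log\Lambda}$$
*exists in $[1,\infty]$. Let $n\to\infty$, with $k$ depending on $n$.*

(i) *If $(\log n)/k\to0$, then $R_{n,k}(S)/(k\log n)\to p(S)$.*

(ii) *If $p(S)<\infty$ and $\eta>0$, there is a linear procedure, not depending on $k$ or $n$, whose maximal expected cost is at most $(p(S)+\eta)k\log n$ for all $k$ and all sufficiently large $n$.*

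(iii) *If $(\log n)/k\to\infty$, then $R_{n,k}(S)/(k\log n)\to1$.*

PROOF. Let $p_-$ and $p_+$ be the lower and upper limits of $V(\Lambda,S)/\log\Lambda$.

*The upper bound.* Suppose $p_-<\infty$. Take a large $\Lambda$ with $V(\Lambda,S)<v:=(p_-+\eta)\log\Lambda$. Some convex combination of the functions $g+\Lambda t$ is less than $v$ throughout $S$. Otherwise the separation theorem in $C(S)$ would give a probability measure $\nu$ with $V(\Lambda,\nu)\ge v$.

Apply Lemma 2.7 with $q=\lfloor\Lambda/\log^2\Lambda\rfloor$ and $\vartheta=qv/\Lambda$. As $\Lambda\to\infty$ we have $\vartheta\to0$ and $\log q\sim\log\Lambda$. Since $\eta$ is arbitrary, (ii) holds with $p_-$ in place of $p(S)$.

*Continuity of $V(\Lambda,\nu)$.* In (2.1.1) we need only consider schemes for which $g(\lambda_0)\le\Lambda$ at some $\lambda_0\in S$. For these,
$$\lambda_0K=T(\lambda_0)^{-1}(T(\lambda_0)-I),$$
so Lemma 2.2 bounds $\|K\|_F$ in terms of $\Lambda$ and $S$. By the same lemma the corresponding functions $g+\Lambda t$ are uniformly bounded and equicontinuous on $S$. Hence $V(\Lambda,\nu)$ is weakly continuous in $\nu$.

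Since schemes are real, $V(\Lambda,\nu)$ is unchanged if $\nu$ is symmetrized about the real axis. It follows that there are real normal $k\times k$ matrices $B_k$, with spectra in $S$, such that $V(\Lambda,B_k)\to V(\Lambda,S)$.

*The lower bound.* Let $\log n=o(k)$. Suppose that, along a subsequence, there are procedures with maximal expected cost at most $ck\log n$, where $c<\infty$. Fix an integer $m\ge1$ and put $\Lambda=2^m-1$. Take $A=OB_kO'$ and an independent standard normal $b$. The event $G=\{\|b\|^2\le2k\}$ has probability tending to one, and $E1_GC_n\le ck\log n$.

Let $J=\lfloor\log_2n\rfloor$ and $y_j=\bar Y_{2^j-1}$. Let $H_l$ be the sum of $\|h(X_i)\|^2$ over $2^{l-1}\le i<2^l$, with $H_0=\|b\|^2$. By the Schwarz inequality,
$$2^{j/2}\|y_j-\bar\varepsilon_{2^j-1}\|\le\sum_{l\le j}2^{(l-j)/2}H_l^{1/2}.$$
Since $(1-2^{-1/2})^{-2}<12$, Young's inequality for convolutions gives
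$$E1_G\sum_{j=0}^J2^j\|y_j\|^2\le24(ck\log n+2k)+2k(J+1).\tag{2.8.1}$$

For $0\le j\le J-m$ put
$$F_j=\sum_{2^j\le i<2^{j+m}}\|Au_i\|^2+2^{j+m}\|y_{j+m}\|^2 .$$
This is the variable $F$ of Lemma 2.5, with $a_i=d_i/\sigma$, $y=y_j/\sigma$ and $\sigma^2=2^{-j}(1-2^{-m})$.

By (2.6.1), (2.8.1) and Markov's inequality, the second condition in (2.5.1) holds with probability tending to one, uniformly in $j$, if $\gamma_k=k(k\log n)^{1/2}$. Lemma 2.5 allows any choice of $j$ for each $k$. Therefore
$$E1_GF_j\ge k\,(V(\Lambda,S)-o(1)),$$
uniformly in $j$.

Each index $i$ occurs in at most $m$ of the $F_j$. Summing over $j$ and using (2.6.1) and (2.8.1), we obtain
$$(J-m+1)(V(\Lambda,S)-o(1))\le(m+24)(c\log n+2)+2(J+1).$$
Hence
$$c\ge\frac{V(2^m-1,S)-2}{(m+24)\log2}.$$
Let $m\to\infty$. As $V$ is non-decreasing in $\Lambda$, we get $c\ge p_+$. Together with the upper bound this shows that $p_-=p_+$, and proves (i) and (ii).

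*Known $A$.* If $A$ is known, $-AX_i$ is an estimate of $b$ based on $i-1$ observations with mean $b$ and unit covariance. Give each coordinate of $b$ the prior density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The van Trees inequality (Gill and Levit (1995)) gives $E\|h(X_i)\|^2\ge k/(i-1+\pi^2)$. This proves $p(S)\ge1$ and the lower bound in (iii).

*The upper bound in* (iii). Let $c_0$ bound $\|A\|$ and $\|A^{-1}\|$, and fix $0<\delta<\frac12$. We define a procedure $\mathcal P_r$ of Venter's type.

First observe at the points $\pm re_j$, at a cost of at most $Ck(r^2+k)$. The difference quotients form a matrix $\hat A=A+\Xi/(\sqrt2\,r)$, where $\Xi$ has independent standard normal entries. Put $D=\hat A^{-1}$ if this exists and has norm at most $2c_0$, and $D=0$ otherwise. Then restart the numbering and use
$$X_1=0,\qquad X_{i+1}=X_i-i^{-1}DY_i .$$

Call $D$ *good* if $\|AD-I\|\le\delta$. We have $P\{\|\Xi\|>2k^{1/2}+x\}\le e^{-x^2/2}$ (Davidson and Szarek (2001)). So $D$ fails to be good with probability at most $e^{-r^2/C}$, provided $r^2\ge Ck$.

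Let $\beta_i=k^{-1}E(\|h(X_i)\|^2\mid D)$. For good $D$,
$$\beta_{i+1}\le(1-(1-\delta)/i)^2\beta_i+(1+\delta)^2i^{-2},\qquad\beta_1\le2 .$$
By Chung's (1954) lemma, $\limsup i\beta_i\le(1+\delta)^2/(1-2\delta)$, uniformly in $k$, $h$ and $D$. For every $D$ we have $\beta_i\le(i+1)^C$. Hence, if $r_1^2$ is a sufficiently large multiple of $\log n$, the expected cost of $\mathcal P_{r_1}$ is $O(k\log n)$.

Now run $\mathcal P_r$ with $r^2=(k\log n)^{1/2}$. Its first part costs $o(k\log n)$, and the bound $\pi_n=e^{-r^2/C}$ on the probability that $D$ is not good tends to $0$. Choose $\omega_n\to\infty$ with $\omega_n\pi_n\to0$. Taking means now over the indices $1,\dots,i$, abandon the run as soon as
$$\sum_{l\le i}\|\bar Y_l\|^2>\omega_nk\log n,$$
and then start $\mathcal P_{r_1}$ afresh.

Summing the recursion gives $X_{i+1}-\bar X_i=-D\bar Y_i$, and so
$$h(X_{i+1})=(I-AD)\bar Y_i-\bar\varepsilon_i .$$
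Given any $D$, the expected cost before abandonment is therefore $O(\omega_nk\log n)$. Matrices $D$ that are not good contribute $o(k\log n)$ to it. For good $D$, Hardy's inequality gives $E\sum_{l\le n}\|\bar Y_l\|^2=O(k\log n)$. The probability of abandonment thus tends to $0$, and the second run contributes $o(k\log n)$.

The total expected cost is at most $((1+\delta)^2/(1-2\delta)+o(1))k\log n$, and $\delta$ is arbitrary. ∎

**3. Examples of application.** We first decide when the constant is trivial and when it is finite. Note that $p(S)$ does not change if $S$ is multiplied by a non-zero real number.

3.1. THEOREM. *$p(S)=1$ if and only if $S$ is a single point. $p(S)<\infty$ if and only if $0$ belongs to the unbounded component of the complement of $S$.*

PROOF. If $S=\{\lambda\}$, then $\lambda$ is real, and the RM procedure with gains $1/(\lambda i)$ has $E\|h(X_{i+1})\|^2=k/i$. So $p(S)=1$.

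For any scheme and any $\lambda_0\in S$,
$$T(\lambda)=T(\lambda_0)\big[I-(\lambda/\lambda_0-1)(T(\lambda_0)-I)\big]^{-1}.$$
Lemma 2.2 gives
$$\log t(\lambda)\le\log t(\lambda_0)+1+|1-\lambda/\lambda_0|^2g(\lambda_0).\tag{3.1.1}$$
The functions $t$ and $\log t$ are subharmonic, and $t(0)=1$.

Suppose that $p(S)=1$ and that $\lambda_1\ne\lambda_2$ belong to $S$. Take $\nu$ uniform on these two points. As $\Lambda\to\infty$ we find schemes with
$$g(\lambda_1)+g(\lambda_2)\le(2+o(1))\log\Lambda,\qquad t(\lambda_j)\le\Lambda^{-1+o(1)} .$$
By (3.1.1) at $\lambda=0$, each $g(\lambda_j)$ is at least $(1-o(1))\log\Lambda$. So both are asymptotic to $\log\Lambda$, and on a circle $|\lambda|=r$,
$$\log t(\lambda)\le\Big(\min_j|1-\lambda/\lambda_j|^2-1+o(1)\Big)\log\Lambda .$$
The mean of $\min_j|1-\lambda/\lambda_j|^2-1$ over the circle is $-(2r/\pi)|\lambda_1^{-1}-\lambda_2^{-1}|+O(r^2)$, which is negative for small $r$. This contradicts $\log t(0)=0$.

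If $0$ lies in a bounded component of the complement, let $\nu$ be the harmonic measure of that component at $0$. Then $\int t\,d\nu\ge1$ for every scheme. Hence $V(\Lambda,S)=\Lambda$ and $p(S)=\infty$.

Otherwise Runge's theorem gives a polynomial $\psi(\lambda)=\sum_{l<m}\psi_l\lambda^l$ with $\psi(0)=1$ and $|\psi|<\frac13$ on $S$. By the symmetry of $S$ we may take its coefficients real. Let $K$ have entries $r$ just below the diagonal and zeros elsewhere, and let $a$ be proportional to $(\psi_lr^{-l})_{l<m}$. As $r\to\infty$, $t\to|\psi|^2$ uniformly on $S$. For large $r$, Lemma 2.7 applies with $q=2$ and $\vartheta=\frac14$. By Theorem 2.8(i), $p(S)<\infty$. ∎

We now treat two classes of nonlinear functions. The first is defined by a vector form of the slope bounds used by Dvoretzky (1956). For the second we use a version of Nesterov's (1983) acceleration. The form of the recursion and its Lyapunov function follow the continuous time treatment of Even et al. (2021).

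3.2. THEOREM. *Fix $0<\mu\le L$, and put $\kappa=L/\mu$ and $\alpha_i=(i+4\kappa)^{-1}$. Consider measurable functions $h$ which have a zero $\theta$ and satisfy $\|h(0)\|^2\le2k$.*

(i) *If $S$ is the closed disc with diameter $[\mu,L]$, then*
$$p(S)=\frac{(\kappa+1)^2}{4\kappa}.$$
*For every $h$ satisfying*
$$[h(x)-\mu(x-\theta)]'[h(x)-L(x-\theta)]\le0\quad\text{for all }x,\tag{3.2.1}$$
*the RM procedure*
$$X_1=0,\qquad X_{i+1}=X_i-\tfrac12(\mu^{-1}+L^{-1})\alpha_iY_i$$
*has $EC_n\le p(S)\,k\log n+Ck$. If $n\to\infty$ and $\log n=o(k)$, this procedure is asymptotically minimax for the class* (3.2.1).

(ii) *If $S=[\mu,L]$, then*
$$\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\le p(S)\le\sqrt\kappa .$$
*If $h$ is the gradient of a $\mu$-strongly convex function $f$ and has Lipschitz constant $L$, the procedure with $X_1=\tilde X_1=0$ and*
$$\begin{aligned}X_{i+1}&=X_i+\alpha_i\big(\tilde X_i-X_i-(\mu L)^{-1/2}Y_i\big),\\ \tilde X_{i+1}&=\tilde X_i+\alpha_i\big(X_i-\tilde X_i-\mu^{-1}Y_i\big)\end{aligned}$$
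*has $EC_n\le\sqrt\kappa\,k\log n+Ck$.*

PROOF. In each part, the class of functions contains the affine functions of Definition 2.1. By Theorem 2.8 it suffices to prove the lower bounds for $p(S)$ and the two bounds for $EC_n$.

*Lower bound for the disc.* Rescale $S$ to have centre $1$ and radius $\rho=(\kappa-1)/(\kappa+1)$. Let $\nu$ be the distribution of $1+\rho z$, with $z$ uniform on the unit circle. For a scheme of order $m$, write $\bar g,\bar t$ for the integrals of $g,t$, and put $M=T(1)-I$. Then $T(1+\rho z)=(I+M)(I-\rho zM)^{-1}$, so that $\int TT^*d\nu$ equals
$$\Sigma=\sum_{j\ge0}\rho^{2j}M^j(I+M)(I+M)'M'^j .\tag{3.2.2}$$
We have $\bar g=\operatorname{tr}\Sigma-m$ and $\bar t=a'\Sigma a$.

From $\Sigma-\rho^2M\Sigma M'=(I+M)(I+M)'$ it follows, on expanding both sides, that
$$\tilde\Sigma:=(I+\rho^2M)\Sigma(I+\rho^2M)'=(I+M)\big[\rho^2\Sigma+(1-\rho^2)I\big](I+M)' .\tag{3.2.3}$$
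The triangular factors have determinant $1$. Hence
$$\det\tilde\Sigma=\det\Sigma=\det[\rho^2\Sigma+(1-\rho^2)I].$$
Let $s$ be the least eigenvalue of $\Sigma$. For this eigenvalue use $\rho^2s+1-\rho^2\ge1-\rho^2$. For each of the others use $\log(\rho^2x+1-\rho^2)\ge\rho^2\log x$. This gives
$$(1-\rho^2)\log\det\Sigma\ge\rho^2\log(1/s)+\log(1-\rho^2).\tag{3.2.4}$$
As $s\le\bar t$, (2.2.1) and (3.2.4) yield
$$\bar g\ge(1-\rho^2)^{-1}\log(1/\bar t)-C,\tag{3.2.5}$$
with $C$ depending only on $\rho$. Add $\Lambda\bar t$ and minimize over $\bar t$. The result is $V(\Lambda,\nu)\ge(1-\rho^2)^{-1}\log\Lambda-C$, and $(1-\rho^2)^{-1}=(\kappa+1)^2/(4\kappa)$.

*Lower bound for the interval.* Now put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Rescale $S$ to consist of the points $\lambda=1+\rho^2+2\rho x$ with $|x|\le1$, and let $x$ have density $(2/\pi)(1-x^2)^{1/2}$. The Chebyshev polynomials $\mathsf U_j$ of the second kind are orthonormal for this density.

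By inversion of a power series, there is a strictly lower triangular $M$ with $K=M(I+M)^{-1}(I+\rho^2M)^{-1}$. Then
$$\begin{aligned}T(\lambda)&=(I+\rho^2M)(I+M)(I-2\rho xM+\rho^2M^2)^{-1}\\&=(I+\rho^2M)(I+M)\sum_j\mathsf U_j(x)\rho^jM^j .\end{aligned}$$
Define $\Sigma$ and $\tilde\Sigma$ by (3.2.2) and (3.2.3). Then $\int TT^*d\nu=\tilde\Sigma$, and (3.2.4) still holds.

By (3.2.3), $\bar t\ge(1-\rho^2)\|(I+M)'a\|^2$. So if $\bar t$ is below a constant depending on $\rho$, the vector
$$(I+\rho^2M)'a=(1-\rho^2)a+\rho^2(I+M)'a$$
has norm at least $(1-\rho^2)/2$, and therefore $s\le C\bar t$. Applying (2.2.1) to $\tilde\Sigma$ and using (3.2.4), we obtain (3.2.5) again. For larger $\bar t$, (3.2.5) holds because $\bar g\ge0$. This time $(1-\rho^2)^{-1}=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$.

*The bounds for $EC_n$.* In each case we exhibit numbers $\mathcal E_i,\mathcal D_i$ such that $\mathcal E_1\le Ck$, $E\|h(X_i)\|^2\le\mathcal D_i\le C\mathcal E_i$, and
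$$\mathcal E_{i+1}\le(1-\alpha_i)\mathcal E_i-\alpha_i(1-4\kappa\alpha_i)\mathcal D_i+v\alpha_i^2k,\tag{3.2.6}$$
where $v$ is the asserted coefficient of $k\log n$. Dividing by $\alpha_i$ and summing gives
$$(n+4\kappa)\mathcal E_{n+1}+\sum_{i\le n}(1-4\kappa\alpha_i)\mathcal D_i\le vk\log n+Ck .$$
Thus $\mathcal E_i\le Ck(1+\log i)/i$, so $\sum\alpha_i\mathcal D_i\le Ck$, and the bound for $EC_n$ follows.

In (i), condition (3.2.1) says that
$$(\mu+L)(x-\theta)'h(x)\ge\|h(x)\|^2+\mu L\|x-\theta\|^2 .$$
It also implies $\mu\|x-\theta\|\le\|h(x)\|\le L\|x-\theta\|$. Expanding $\|X_{i+1}-\theta\|^2$ gives (3.2.6) with
$$\mathcal E_i=\mu L\,E\|X_i-\theta\|^2,\qquad\mathcal D_i=E\|h(X_i)\|^2,\qquad v=\frac{(\mu+L)^2}{4\mu L}\le\kappa .$$

In (ii), suppress the index $i$ and put
$$\phi=f(X)-f(\theta)+\tfrac\mu2\|\tilde X-\theta\|^2,\qquad\chi=(\mu L)^{-1/2}\|h\|^2+\tfrac\mu2\|X-\tilde X\|^2 .$$
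Use $f(x+d)\le f(x)+h(x)'d+\frac L2\|d\|^2$ to bound the conditional expectation of the next value of $\phi$. In this bound the coefficient of $\alpha_i$ is
$$h'(\theta-X)+\mu(\tilde X-\theta)'(X-\tilde X)-(\mu L)^{-1/2}\|h\|^2,$$
which is at most $-\phi-\chi$ by strong convexity. The coefficient of $\alpha_i^2$ is at most
$$(L+\mu)\|X-\tilde X\|^2+2\|h\|^2/\mu+k/\mu\le4\kappa\chi+k/\mu .$$
Also $\chi\le C\phi$. So (3.2.6) holds with $\mathcal E_i=(\mu L)^{1/2}E\phi$, $\mathcal D_i=(\mu L)^{1/2}E\chi$ and $v=\sqrt\kappa$. ∎

3.3. REMARK. The smallest maximum of Fabian's variance $(a\lambda)^2/(2a\lambda-1)$ over $\mu\le\lambda\le L$, among gains with $2a\mu>1$, is $(\kappa+1)^2/(4\kappa)$. In fixed dimension this loss belongs only to the scalar gain, and adaptation removes it. When $\log n=o(k)$, Theorem 3.2 shows that no procedure avoids it over the class (3.2.1). For gradients it can be reduced to the order $\sqrt\kappa$ and no further.

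We have not determined $p([\mu,L])$ in closed form, nor the minimax cost when $\log n$ is proportional to $k$. Normality of the errors is used in the lower bounds. The two bounds for $EC_n$ in Theorem 3.2 need only errors with conditional mean zero and conditional mean square norm at most $k$.

## REFERENCES

[1] BRAVERMAN, M., HAZAN, E., SIMCHOWITZ, M. and WOODWORTH, B. (2020). The gradient complexity of linear regression. *Proc. 33rd Conf. Learning Theory.* arXiv:1911.02212.

[2] CARLEMAN, T. (1921). Zur Theorie der linearen Integralgleichungen. *Math. Z.* **9** 196–217.

[3] CELENTANO, M., MONTANARI, A. and WU, Y. (2020). The estimation error of general first order methods. *Proc. 33rd Conf. Learning Theory.*

[4] CHEWI, S., DE DIOS PONT, J., LI, J., LU, C. and NARAYANAN, S. (2024). Query lower bounds for log-concave sampling. *J. ACM* **71**.

[5] CHUNG, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25** 463–483.

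[6] DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

[7] DEREZIŃSKI, M., EPPERLY, E. N. and MEYER, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] DVORETZKY, A. (1956). On stochastic approximation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 39–56.

[9] EVEN, M. et al. (2021). Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *Adv. Neural Inform. Process. Syst.* **34**.

[10] FABIAN, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

[11] GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[12] JIA, L., TONG, L. and ZHAO, Q. (2014). An online learning approach to dynamic pricing for demand response. arXiv:1404.1325.

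[13] LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

[14] NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[15] NESTEROV, YU. E. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* **27** 372–376.

[16] PASTUR, L. and VASILCHUK, V. (2000). On the law of addition of random matrices. *Comm. Math. Phys.* **214** 249–286.

[17] POLYAK, B. T. and JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

[18] VENTER, J. H. (1967). An extension of the Robbins-Monro procedure. *Ann. Math. Statist.* **38** 181–190.

[19] WEI, C. Z. (1987). Multivariate adaptive stochastic approximation. *Ann. Statist.* **15** 1115–1130.
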